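# Necessary and sufficient conditions for jackknife variance estimation for general multi-sample statistics, with applications to common mean estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife variance estimator of a two-sample statistic is known to be consistent if the statistic is asymptotically linear, its kernels have fourth moments and its remainder satisfies two mean square conditions. We replace these hypotheses by a necessary and sufficient condition, valid for arbitrary symmetric statistics of several samples. The jackknife standard error is $L_p$-consistent, $1\le p\le2$, if and only if the centered pseudo-values approximate a Lindeberg array in $L_p$. Asymptotic linearity and normality then follow and need not be assumed. This fails for every $p<1$. We also determine what happens without linearity. If the standard error stabilizes in $L_1$ and no pseudo-value dominates, the possible limit laws of the studentized statistic are exactly the monotone contractions of the normal law. Hence the usual jackknife intervals cover the median of the statistic with at least their nominal asymptotic probability. For the standard common mean estimators under ordered variances, second moments replace twelfth moments, and equal variances are allowed.

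*Keywords:* Asymptotic linearity; Common mean; Efron–Stein inequality; Gaussian isoperimetry; Graybill–Deal estimator; Jackknife

## 1 Introduction

This paper asks for which statistics of several independent samples the jackknife works. Our starting point is Theorem 2.1 of Steland and Chang (2017), which was motivated by the estimation of a common mean from measurements of different precision. It concerns a two-sample statistic $T_n=L_n+R_n$, where $L_n$ is a centered linear statistic whose kernels have finite fourth moments, the sample fractions converge, and
$$nE R_n^2\to0,\qquad n^2E(R_n-R_{n-1})^2\to0. \tag{1.1}$$
Under these conditions the pseudo-values estimate the summands of $L_n$, and the jackknife variance estimator is consistent and asymptotically unbiased.

For one sample, conditions of the form (1.1) and their connection with asymptotic unbiasedness go back to Shao and Wu (1989). Arvesen (1969) treated $U$-statistics, Krewski and Rao (1981) stratified samples, and Shao (1993) differentiable functionals. More recently, Juergens (2025) proved ratio consistency for generalized $U$-statistics dominated by their Hájek projection. Li and Wu (2026) allow a non-negligible remainder, provided that its leave-one-out differences can be linearized, and assume a central limit theorem to obtain intervals. Li, Ertefaie and van der Laan (2026) study the grouped jackknife for asymptotically linear estimators. All of these results start from a linear approximation. Without one, the classical guarantee is the upward bias of the variance estimator, see Efron and Stein (1981) and Karlin and Rinott (1982). It does not justify the use of normal quantiles.

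We assume no linear approximation and no moments of the statistic. Our first result characterizes $L_p$-consistency of the jackknife standard error for $1\le p\le2$. The sufficiency part removes the fourth moments and the first condition in (1.1), and it weakens the second condition to a first moment condition. The necessity part shows that the weakened condition cannot be relaxed further. Our second result is a lower bound for the jackknife standard error in terms of the limit law of the statistic. It implies that intervals based on normal quantiles remain conservative for statistics which are not asymptotically normal. Finally, we weaken the assumptions needed for common mean estimators.

The proofs build on ideas from the study of functional inequalities. First moment Poincaré inequalities for product measures are due to Bobkov and Götze (1999). For the semigroup duality method behind our Lemma A.2, see Ivanisvili, van Handel and Volberg (2020) and Han and Wang (2026). Appendix B adapts the semigroup proofs of Bakry and Ledoux (1996) and Ledoux (1998) of the functional form of Gaussian isoperimetry found by Bobkov (1996). That inequality is false with the Gaussian constant on general product spaces. We show that it holds asymptotically, with this constant, for small leave-one-out differences.

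Section 2 contains the general results, and Section 3 treats common mean estimators. Section 4 gives examples showing that the results are sharp. The longer proofs are in two appendices.

## 2 The jackknife for multi-sample statistics

Let $X_1,\dots,X_n$ be independent observations with values in arbitrary measurable spaces. They form a fixed number $k\ge1$ of i.i.d. samples with index sets $J_1,\dots,J_k$ and sizes $n_1,\dots,n_k$. The distributions may depend on $n$. Limits are taken along any sequence with $\min_\ell n_\ell\to\infty$.

Let $T_n$ be a real statistic which is symmetric within each sample, and let $m_n$ be a median of $T_n$. Let $T_{n,-i}$ be the replicate computed without $X_i$. We only use that it is a measurable function of the other observations. The jackknife standard error $\hat s_n$ is given by
$$\hat s_n^2=\sum_{\ell=1}^k\frac{n_\ell-1}{n_\ell}\sum_{i\in J_\ell}(T_{n,-i}-\bar T_\ell)^2,\qquad \bar T_\ell=\frac1{n_\ell}\sum_{i\in J_\ell}T_{n,-i}.$$
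The estimator $\widehat{\operatorname{Var}}(T_n)$ of Steland and Chang differs from $\hat s_n^2$ only by deterministic factors tending to one in front of the inner sums. All results therefore apply to it as well.

Given norming constants $s_n>0$, define the centered and scaled pseudo-values
$$a_i=(\bar T_\ell-T_{n,-i})/s_n,\qquad i\in J_\ell .$$
With $|\cdot|$ the Euclidean norm,
$$(1-1/\min_\ell n_\ell)^{1/2}|a|\le\hat s_n/s_n\le|a|,$$
so $|a|$ and $\hat s_n/s_n$ are interchangeable in limit statements. Since $\hat s_n$ does not involve $T_n$, some link between the statistic and its replicates is needed.

**Assumption (A):** $\bar T_\ell-T_n=o_P(s_n)$ for $\ell=1,\dots,k$.

Some statements also require that no single pseudo-value dominates.

**Assumption (N):** $\max_i|a_i|\to0$ in probability.

We call $\xi=(\xi_1,\dots,\xi_n)$ a *Lindeberg array* if $\xi_i=h_{ni}(X_i)$, $E\xi_i=0$, $\sum_iE\xi_i^2\to1$ and $\sum_iE\xi_i^2\mathbf 1\{|\xi_i|>\varepsilon\}\to0$ for all $\varepsilon>0$. As is well known, this implies that $\sum_i\xi_i\overset d\to N(0,1)$, $E\big||\xi|^2-1\big|\to0$ and $\max_i|\xi_i|=o_P(1)$. Throughout, $Z$ is a standard normal variable with distribution function $\Phi$ and density $\varphi$.

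### 2.1 A characterization of consistency

**Theorem 2.1.** *Assume (A) and let $1\le p\le2$. The following are equivalent.*

*(i) $E|\hat s_n/s_n-1|^p\to0$, and for some constants $\theta_n$ the sequence $(T_n-\theta_n)/s_n$ converges in distribution to a law with variance one.*

*(ii) $E|a-\xi|^p\to0$ for some Lindeberg array $\xi$.*

*If $p>1$, they are also equivalent to the following.*

*(iii) $(T_n-\theta_n)/s_n\overset d\to N(0,1)$ for some constants $\theta_n$, $\limsup E(\hat s_n/s_n)^p\le1$, and, in case $p<2$, (N) holds.*

*Under (ii), Assumption (N) holds, $E(\hat s_n/s_n)^p\to1$, and*
$$\frac{T_n-m_n}{s_n}=\sum_{i=1}^n\xi_i+o_P(1),\qquad \frac{T_n-m_n}{\hat s_n}\overset d\to N(0,1). \tag{2.1}$$

**Remark 2.1.** The second half of (i) only says that $s_n^2$ is the asymptotic variance. The limit law is not assumed to be normal. For $p=2$, the implication from (iii) to (ii) is an asymptotic version of the equality case in the Efron–Stein inequality. For $p<2$, both $ET_n^2$ and $E\hat s_n^2$ may be infinite. Example 4.2 shows that the ranges $p\ge1$ and $p>1$ cannot be extended downwards.

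*Proof.* We subtract constants from $T_n$ and its replicates, divide by $s_n$, and use the notation of Appendix A.

*Consequences of (ii).* The properties of Lindeberg arrays give (N) and $|a|\to1$ in $L_p$. Consider the statistic $T_n/s_n-\sum_j\xi_j$ with replicates $T_{n,-i}/s_n-\sum_{j\ne i}\xi_j$ and centers $\bar T_\ell/s_n-\sum_j\xi_j$. Its vector of differences is $a-\xi$. By Lemma A.2(c), it differs from its median by $o_P(1)$. Hence $(T_n-\theta_n)/s_n=\sum_i\xi_i+o_P(1)$ for some constants $\theta_n$. The limit law is $N(0,1)$, so $(m_n-\theta_n)/s_n\to0$. This proves (2.1), (i) and (iii).

*(i) implies (ii).* Apply Lemma A.3 with $b=a/\max(1,|a|)$. It gives centered variables $\xi_i=h_{ni}(X_i)$ with
$$\textstyle\sum_iE\xi_i^2\to1,\qquad \max_iE\xi_i^2\to0,\qquad |a-\xi|=o_P(1).$$
In particular $|\xi|^2\to1$ in probability. The Lindeberg condition now follows as in Raikov's theorem, see Gnedenko and Kolmogorov (1954). Put $q_i=E(1-e^{-\xi_i^2})\le E\xi_i^2$. Then $\prod_i(1-q_i)=Ee^{-|\xi|^2}\to e^{-1}$ and $\sum_iq_i^2\to0$, so $\sum_iq_i\to1$. Therefore
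$$\textstyle\sum_iE(\xi_i^2-1+e^{-\xi_i^2})\to0 .$$
The function $y-1+e^{-y}$ is nonnegative, and on $[\varepsilon^2,\infty)$ it exceeds a positive multiple of $y$. Thus $\xi$ is a Lindeberg array. Both $|a|^p$ and $|\xi|^p$ are uniformly integrable, and (ii) follows.

*(iii) implies (i).* It suffices to show $|a|\to1$ in probability, because Fatou's lemma and the moment bound then give $E|a|^p\to1$ and hence convergence in $L_p$.

If $p=2$, apply Lemma A.3 with $b=a$. Then $\sum_i\xi_i\overset d\to N(0,1)$, so $\xi$ is a Lindeberg array by the Lindeberg–Feller theorem. Hence $|a|=|\xi|+o_P(1)\to1$ in probability.

If $1<p<2$, then $|a|$ is uniformly integrable. Let $(W,S)$ be any subsequential limit in distribution of $((T_n-\theta_n)/s_n,|a|)$. Theorem 2.2 below, whose proof does not use the present theorem, gives $ES\ge1$. Since $ES^p\le1$, strict convexity forces $S=1$ almost surely. ∎

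**Corollary 2.1.** *Let the distributions be fixed, and let $h_\ell$ be centered kernels with finite variances. Write*
$$T_n=\theta+L_n+R_n,\qquad L_n=\frac1n\sum_\ell\sum_{i\in J_\ell}h_\ell(X_i),$$
*and let $R_{n,-i}$ be the corresponding remainder of $T_{n,-i}$. Put $s_n^2=\operatorname{Var}(L_n)$ and suppose $\liminf ns_n^2>0$. If*
$$E\Big(n\sum_{i=1}^n(R_n-R_{n,-i})^2\Big)^{p/2}\to0 \tag{2.2}$$
*for some $p\in[1,2]$, then (A) holds, and so does (ii) with $\xi_i=h_\ell(X_i)/(ns_n)$.*

The second condition in (1.1) gives (2.2) with $p=2$, and then $E|\hat s_n^2/s_n^2-1|\to0$. Thus the consistency and asymptotic unbiasedness proved by Steland and Chang hold with second moments only and without the first condition in (1.1).

*Proof.* Let $\bar h_\ell$ and $\bar R_\ell$ be the averages of $h_\ell(X_i)$ and $R_{n,-i}$ over $J_\ell$. Then
$$s_na_i=\frac{h_\ell(X_i)-\bar h_\ell}{n-1}+\bar R_\ell-R_{n,-i},\qquad \bar T_\ell-T_n=\frac{L_n-\bar h_\ell}{n-1}+\bar R_\ell-R_n .$$
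Both claims follow from $n_\ell E\bar h_\ell^2=O(1)$, from (2.2), and from the identity
$$\sum_{i\in J_\ell}(\bar R_\ell-R_{n,-i})^2+n_\ell(\bar R_\ell-R_n)^2=\sum_{i\in J_\ell}(R_n-R_{n,-i})^2 .\qquad∎$$

### 2.2 Statistics which are not asymptotically linear

Let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$, be the Gaussian isoperimetric function. It is concave, and $I'=-\Phi^{-1}$.

**Theorem 2.2.** *Assume (A) and (N), and let $\hat s_n/s_n$ be uniformly integrable. Suppose that $((T_n-\theta_n)/s_n,\hat s_n/s_n)\overset d\to(W,S)$, and let $F_W$ be the distribution function of $W$. Then for every Borel set $B$,*
$$E\big(S\,\mathbf 1\{W\in B\}\big)\ge\int_BI(F_W(x))\,dx. \tag{2.3}$$
*In particular, if $W\sim N(0,1)$, then $E(S\mid W)\ge1$ almost surely.*

The proof is given in Appendix B. For asymptotically normal statistics, the theorem says that the standard error itself has no downward bias in the limit, even conditionally on the value of the statistic. Its main consequence concerns confidence intervals.

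**Theorem 2.3.** *Assume (A), (N) and $E|\hat s_n/s_n-1|\to0$ for some constants $s_n>0$.*

*(i) The sequence $(T_n-m_n)/\hat s_n$ is tight. Each subsequential limit is distributed as $\psi(Z)$, where $\psi$ is nondecreasing, $1$-Lipschitz and $\psi(0)=0$. Every such $\psi$ occurs for some statistic.*

*(ii) For every $z>0$ and either sign,*
$$\limsup P\big(\pm(T_n-m_n)\ge z\hat s_n\big)\le1-\Phi(z).$$
*Hence $\liminf P(|T_n-m_n|\le z\hat s_n)\ge2\Phi(z)-1$.*

*(iii) The last probability converges to $2\Phi(z)-1$ for all $z>0$ if and only if condition (ii) of Theorem 2.1 holds with $p=1$.*

**Remark 2.2.** Here $s_n^2$ need not be the asymptotic variance. The interval covers the median of $T_n$. It covers a parameter $\theta$ in the same sense if $m_n-\theta=o(s_n)$. The proofs of Theorem 2.2 and of parts (i) and (ii) use neither symmetry nor identical distributions. With $k=1$, they therefore apply to any statistic of independent observations.

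*Proof.* Tightness follows from Lemma A.2(c). Let $W$ be a subsequential limit. It has median $0$, and (2.3) holds with $S=1$. By Lebesgue's differentiation theorem, $F_W'\ge I(F_W)$ almost everywhere. On $\{0<F_W<1\}$, the nondecreasing function $\Phi^{-1}\circ F_W$ thus has derivative at least one almost everywhere. Its increment over an interval is therefore at least the length of that interval.

Put $\psi(z)=\inf\{x:F_W(x)\ge\Phi(z)\}$, so that $W\overset d=\psi(Z)$. If $\psi(z)<x<x'<\psi(z')$, then $\Phi(z)\le F_W(x)\le F_W(x')<\Phi(z')$, and hence $x'-x\le z'-z$. So $\psi$ is $1$-Lipschitz. By continuity of $\psi$ the median of $W$ is unique, which gives $\psi(0)=0$. Example 4.2(a) shows that every such $\psi$ occurs.

Since $\psi(z)$ lies between $0$ and $z$, part (ii) follows from the portmanteau theorem. If the coverage is exact for all $z$, then $|\psi(Z)|\overset d=|Z|$ for every subsequential limit, and so $\psi$ is the identity. Then condition (i) of Theorem 2.1 holds with $p=1$. The converse is (2.1). ∎

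## 3 Variance estimation for common mean estimators

Consider two samples from fixed distributions with common mean $\mu$ and variances $\sigma_1^2,\sigma_2^2\in(0,\infty)$. Let $n_1/n\to\lambda\in(0,1)$. Denote the sample means by $\bar X_\ell$ and the unbiased sample variances by $\tilde S_\ell^2$. Put
$$\hat\vartheta=(n_1/n,\tilde S_1^2,\tilde S_2^2,\bar X_1,\bar X_2),\qquad \vartheta=(\lambda,\sigma_1^2,\sigma_2^2,\mu,\mu).$$
We study the estimators
$$\hat\mu_n=\gamma_n\bar X_1+(1-\gamma_n)\bar X_2,\qquad \gamma_n=\gamma(\hat\vartheta),$$
where $\gamma$ is measurable and Lipschitz in a neighborhood of $\vartheta$.

The estimator of Graybill and Deal (1959) uses the weight
$$\hat w=\frac{\tilde S_2^2/n_2}{\tilde S_1^2/n_1+\tilde S_2^2/n_2},$$
with $0/0=1/2$. For the constraint $\sigma_1^2\le\sigma_2^2$, the two estimators of Elfessi and Pal (1992) have the weights $\max(\hat w,n_1/n)$ and $\max(\hat w,1-\hat w)$. These are Lipschitz functions of $(n_1/n,\hat w)$, although they are usually defined by cases.

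**Theorem 3.1.** *Let $\gamma_0=\gamma(\vartheta)$ and $s_n^2=\gamma_0^2\sigma_1^2/n_1+(1-\gamma_0)^2\sigma_2^2/n_2$. Then $\hat s_n/s_n\to1$ in probability and $(\hat\mu_n-\mu)/\hat s_n\overset d\to N(0,1)$. Moreover, $E|\hat s_n^2/s_n^2-1|\to0$ in each of the following cases:*

*(a) $\gamma_n=g(n_1/n,\hat w)$ with $g$ Lipschitz on $[0,1]^2$;*

*(b) $\gamma$ is bounded and the observations have finite fourth moments.*

**Remark 3.1.** Theorem 4.1 of Steland and Chang (2017) requires twelfth moments and weights which are three times differentiable on either side of $\tilde S_1^2=\tilde S_2^2$, and it treats $\sigma_1^2\ne\sigma_2^2$. Case (b) covers all bounded weights of that kind. Case (a) covers the three estimators above with second moments only, including the boundary $\sigma_1^2=\sigma_2^2$ of the constraint.

*Proof.* We may take $\mu=0$. Put $d=\bar X_1-\bar X_2$ and write $\hat\mu_n=L+R$, where
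$$L=\gamma_0\bar X_1+(1-\gamma_0)\bar X_2,\qquad R=(\gamma_n-\gamma_0)d=o_P(n^{-1/2}).$$
Then $L/s_n\overset d\to N(0,1)$. The jackknife variance of $L$ is $\gamma_0^2\tilde S_1^2/n_1+(1-\gamma_0)^2\tilde S_2^2/n_2$, and its ratio to $s_n^2$ tends to one in $L_1$. The standard error is a seminorm in the replicates. It therefore suffices to show that the right side of
$$n\sum_i(R-R_{-i})^2\le2nd^2\sum_i(\gamma_n-\gamma_{n,-i})^2+2\max_i(\gamma_{n,-i}-\gamma_0)^2\;n\sum_i(d-d_{-i})^2 \tag{3.1}$$
tends to zero in probability, and in $L_1$ in cases (a) and (b). Note that $nd^2$ and $n\sum_i(d-d_{-i})^2=\sum_\ell n\tilde S_\ell^2/(n_\ell-1)$ are uniformly integrable.

Deleting $X_i$, $i\in J_\ell$, multiplies $\tilde S_\ell^2$ by
$$t_i=\frac{n_\ell-1}{n_\ell-2}(1-q_i),\qquad q_i=\frac{n_\ell(X_i-\bar X_\ell)^2}{(n_\ell-1)^2\tilde S_\ell^2},$$
where $q_i=0$ if $\tilde S_\ell^2=0$. We have $0\le q_i\le1$ and $\sum_{i\in J_\ell}q_i\le2$. Since the variances are finite, $\max_iq_i=o_P(1)$. Hence $\sum_i(t_i-1)^2$ is bounded by a constant and is $o_P(1)$. It follows that $\sum_i|\hat\vartheta-\hat\vartheta_{-i}|^2=o_P(1)$, so the right side of (3.1) is $o_P(1)$. For bounded $\gamma$, its second term also tends to zero in $L_1$. It remains to treat the first term.

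(a) Multiplying one of the numbers $\tilde S_\ell^2/n_\ell$ by $t\ge0$ changes $\hat w$ by at most $|t-1|$. Thus $\sum_i(\gamma_n-\gamma_{n,-i})^2$ is bounded by a constant, and uniform integrability applies.

(b) Let $B$ and $B_i$ be the events that $\hat\vartheta$ and $\hat\vartheta_{-i}$, respectively, lie outside a bounded neighborhood of $\vartheta$ on which $\gamma$ is Lipschitz. On $B^c$, the sum $\sum_i|\hat\vartheta-\hat\vartheta_{-i}|^2$ is bounded. So only $n\sum_iEd^2(\mathbf 1_B+\mathbf 1_{B_i})$ remains to be estimated. We have $d^2\le2d_{-i}^2+2(d-d_{-i})^2$ and $P(\bigcup_iB_i)\to0$. It is therefore enough to prove $n^2Ed^2\mathbf 1_B\to0$, and to apply this also to the sizes $(n_1-1,n_2)$ and $(n_1,n_2-1)$.

Let $A$ collect the four sample moments of orders one and two, centered at their expectations. Then $A=n^{-1}\sum_i\zeta_i$, where $\zeta_i$ is a centered function of $X_i$ with $|\zeta_i|\le C(1+X_i^2)$. For some $\varepsilon>0$ and large $n$, we have $B\subset\{|A|>2\varepsilon\}$. Choose a smooth $\chi:\mathbb R^4\to[0,1]$ which is $0$ for $|x|\le\varepsilon$ and $1$ for $|x|\ge2\varepsilon$. Expanding $Ed^2\chi(A)$, we see that it suffices to show
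$$EX_i^2\chi(A)=o(n^{-1}),\qquad EX_iX_j\chi(A)=o(n^{-2}),\quad i\ne j .$$
For the first bound, use $\chi(A)\le\mathbf 1\{|A-\zeta_i/n|>\varepsilon/2\}+\mathbf 1\{|\zeta_i|>n\varepsilon/2\}$. The first event is independent of $X_i$. It has probability $o(n^{-1})$, because $n|A-\zeta_i/n|^2$ is uniformly integrable. The second event contributes $o(n^{-1})$, because $EX_i^4<\infty$.

For the second bound, $EX_i=EX_j=0$ allows us to replace $\chi(A)$ by
$$\chi(A)-\chi(A-\zeta_i/n)-\chi(A-\zeta_j/n)+\chi(A-\zeta_i/n-\zeta_j/n).$$
This is bounded in absolute value by $C(1+X_i^2)(1+X_j^2)/n^2$, and it vanishes with probability tending to one. Dominated convergence completes the proof. ∎

## 4 Examples

One sample suffices for all examples.

**Example 4.1 (infinite variance).** Let $X_i\sim N(1,1)$ and $T_n=|\bar X|^{-2/3}$, with $\theta=1$ and $h(x)=-\frac23(x-1)$. Then $ER_n^2=\infty$ for all $n$, so (1.1) fails. However, (2.2) holds for $p<3/2$. On the event that all leave-one-out means exceed $1/2$, the mean value theorem gives
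$$n\sum_i(R_n-R_{n,-i})^2\le C\tilde S^2\min\big(1,\max_i|\bar X_{-i}-1|^2\big),$$
which tends to zero in $L_1$. The complementary event has exponentially small probability. Its contribution vanishes by Hölder's inequality, since the remainders are bounded in $L_q$ for every $q<3/2$.

**Example 4.2 (sharpness).** Let $X_i\sim N(0,1)$, $s_n=1$ and $Z_n=\sqrt n\bar X$. Put $T_n=g_n(Z_n)$ and $T_{n,-i}=g_n(\sqrt n\bar X_{-i})$. Here $g_n$ is piecewise affine, with at most two break points in each half-open cell of the grid $n^{-1/4}\mathbb Z$.

The vector $e$ with $e_i=Z_n-\sqrt n\bar X_{-i}$ is independent of $Z_n$. It satisfies $E\max_i|e_i|=O(\sqrt{\log n/n})$ and $E|e-\xi|^2\to0$ for $\xi_i=X_i/\sqrt n$. Outside an event of probability $O(n^{-1/4}\sqrt{\log n})$, no break point lies within $\max_i|e_i|$ of $Z_n$. Then $\bar T_1=T_n$ and $a=g_n'(Z_n)e$. So (A) and (N) hold in the following three cases.

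(a) Given a $1$-Lipschitz function $\psi$, let $g_n$ be continuous, have slopes $\pm1$ and agree with $\psi$ on the grid. Then $T_n\overset d\to\psi(Z)$. Contractions do not increase sample variances, so $|a|\le|e|$, and equality holds with probability tending to one. Hence $E|\hat s_n-1|\to0$, and all laws in Theorem 2.3(i) occur.

(b) Let $g$ be any Lipschitz function, let $[z]$ be the largest grid point not exceeding $z$, and put $g_n(z)=g([z])+z-[z]$. Then $T_n\overset d\to g(Z)$. We always have $|a|\le C(|e|+n^{1/4})$, and $a=e$ outside the exceptional event. Therefore
$$E|a-\xi|^p\to0\quad\text{and}\quad E|\hat s_n-1|^p\to0\qquad\text{for all }0<p<1 .$$
For $g(z)=2z$, condition (ii) of Theorem 2.1 holds, (i) fails, and the intervals undercover. For $g(z)=|z|/\sqrt{1-2/\pi}$, condition (i) holds but (2.1) fails. Thus Theorems 2.1 and 2.3 are false for $p<1$. In particular, they do not extend to mere convergence in probability.

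(c) Let $g_n$ be continuous, have slopes $0$ and $2$, and agree with the identity on the grid. Then $T_n\overset d\to N(0,1)$, $|a|\le2|e|$, and $\hat s_n$ converges in distribution to the uniform law on $\{0,2\}$. So $E\hat s_n\to1$, although $\hat s_n$ is inconsistent. Condition (iii) is therefore not sufficient when $p=1$.

**Example 4.3 (the role of (N)).** Let $X_i$ be uniform on $(0,1)$ and $s_n=1$. Put $T_n=\Phi^{-1}(\max_jX_j^n)$ and $T_{n,-i}=\Phi^{-1}(\max_{j\ne i}X_j^n)$. Then $T_n\sim N(0,1)$, and
$$\hat s_n=\tfrac{n-1}n\big\{T_n-\Phi^{-1}\big(\Phi(T_n)U^{n/(n-1)}\big)\big\}$$
with $U$ uniform and independent of $T_n$. Assumption (A) and uniform integrability hold. In the limit, $E(S\mid W=w)=w+\varphi(w)/\Phi(w)$, which equals $\sqrt{2/\pi}<1$ at $w=0$. So (N) cannot be omitted from Theorem 2.2.

## Appendix A. Auxiliary results

Let $E_i$ denote integration over $X_i$, and put $D_ig=g-E_ig$ and $Dg=(D_1g,\dots,D_ng)$. For random vectors, write $\langle u,v\rangle=\sum_iEu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. For random variables, $\|\cdot\|$ is the $L_2$ norm.

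Let $X'$ be an independent copy of $X$. Let $\eta_1,\dots,\eta_n$ be independent Bernoulli$(\rho)$ variables, independent of $(X,X')$. Put $Y_i=X_i$ if $\eta_i=1$ and $Y_i=X_i'$ otherwise. Then $Y\overset d=X$, and $\eta$ is independent of $Y$. The operator
$$P_\rho g=E(g(Y)\mid X)=\prod_i(E_i+\rho D_i)\,g$$
is self-adjoint, contracts every $L_q$ norm and commutes with the orthogonal projections $D_i$. On vectors it acts componentwise. We have $P_0g=Eg$, $P_1g=g$, $P_\rho P_\rho=P_{\rho^2}$ and
$$\rho\frac{\partial}{\partial\rho}P_\rho g=\sum_iD_iP_\rho g,\qquad P_\rho D_ig=E\big(\eta_i(D_ig)(Y)\mid X\big). \tag{A.1}$$
The second identity holds because $D_ig$ has mean zero in its $i$th argument.

**Lemma A.1.** *Let $g$ be bounded, $0<\rho<1$ and $u=DP_\rho g$. Conditionally on $X$, let $H$ be the centered Hájek projection of $g(Y)$. Its conditional variance is*
$$\tau^2=\frac{1-\rho}{\rho^2}\sum_i(\rho u_i^2+E_iu_i^2)\le P_\rho(g^2). \tag{A.2}$$
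*The conditional third absolute moments of its summands add up to some $\beta\le8\rho^{-3}\sum_i(|u_i|^3+E_i|u_i|^3)$. In particular,*
$$|DP_\rho g|^2\le\frac\rho{1-\rho}P_\rho(g^2). \tag{A.3}$$

*Proof.* Given $X=x$, the $Y_i$ are independent. Put $v_i(y)=\rho^{-1}u_i(x_1,\dots,y,\dots,x_n)$, with $y$ in position $i$. This function has mean zero under the law of $X_i$. Up to an additive constant, it equals $E(g(Y_1,\dots,y,\dots,Y_n)\mid X=x)$. Hence $H=\sum_i\{v_i(Y_i)-\rho v_i(x_i)\}$. The $i$th summand has variance $(1-\rho)\{\rho v_i(x_i)^2+Ev_i(X_i')^2\}$, and its third absolute moment is at most $8\{|v_i(x_i)|^3+E|v_i(X_i')|^3\}$. The inequality in (A.2) holds because $H$ is an orthogonal projection of $g(Y)$. ∎

In the rest of the appendices, $T$, $U_1,\dots,U_k$ and $T_{-1},\dots,T_{-n}$ are real functions of $X$, depending on $n$. We assume that the replicate $T_{-i}$ does not depend on $X_i$, and that the centers satisfy $U_\ell-T=o_P(1)$. The differences are $a_i=U_\ell-T_{-i}$, $i\in J_\ell$. Under (A), this covers $T=(T_n-\theta_n)/s_n$ with $U_\ell=(\bar T_\ell-\theta_n)/s_n$.

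For a bounded Lipschitz function $\phi$, put
$$f=\phi(T),\qquad f_\ell=\phi(U_\ell),\qquad c_i=\phi(U_\ell)-\phi(T_{-i}),\quad i\in J_\ell .$$
Then $\|f-f_\ell\|\to0$, $|c_i|\le\operatorname{Lip}(\phi)|a_i|$, and $D_ic_i=D_if_\ell$ for $i\in J_\ell$.

**Lemma A.2.** *(a) For fixed $\rho\in(0,1)$ and vectors $v$ with $\|v\|=O(1)$,*
$$\langle DP_\rho f,v\rangle=\sum_iE(c_iP_\rho D_iv_i)+o(1).$$
*This remains true if $\phi$ depends on $n$, provided that $\|f-f_\ell\|\to0$ for all $\ell$.*

*(b) For $0\le\rho<1$, $\;E|f-P_\rho f|\le2k\arccos(\sqrt\rho)\,E|c|+o(1)$.*

*(c) If $0$ is a median of $T$, then $E\min(|T|,K)\le k\pi E|a|+o(1)$ for each $K>0$.*

*Proof.* (a) The error equals $\sum_\ell\sum_{i\in J_\ell}E\{v_iD_iP_\rho(f-f_\ell)\}$, which tends to zero by (A.3).

(b) Let $P_\rho^{(\ell)}$ be the operator acting on sample $\ell$ only. Then $P_\rho=\prod_\ell P_\rho^{(\ell)}$, and so
$$E|f-P_\rho f|\le\sum_\ell E|f_\ell-P_\rho^{(\ell)}f_\ell|+o(1).$$
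Let $g$ be the sign of $f_\ell-P_\rho^{(\ell)}f_\ell$. Apply (A.1) and (A.3) with the other samples held fixed. This gives
$$E|f_\ell-P_\rho^{(\ell)}f_\ell|=\int_\rho^1\sum_{i\in J_\ell}E\big(c_iD_iP_r^{(\ell)}g\big)\frac{dr}r\le E|c|\int_\rho^1\frac{dr}{\sqrt{r(1-r)}}=2\arccos(\sqrt\rho)\,E|c| .$$

(c) Apply (b) with $\rho=0$ to $\phi_K(x)=\max(-K,\min(x,K))$. Since $0$ is a median of $f$, we have $E|f|\le E|f-Ef|$. ∎

**Lemma A.3.** *Let $T$ be symmetric within each sample, and let $T\overset d\to W$ with $\operatorname{Var}W=1$. Suppose that $E|a-b|\to0$ for some vectors $b$ with $\limsup\|b\|\le1$. Then there are centered variables $\xi_i=h_{ni}(X_i)$ with*
$$\|\xi\|\to1,\qquad\max_iE\xi_i^2\to0,\qquad|a-\xi|=o_P(1),\qquad T=EW+\sum_i\xi_i+o_P(1).$$

*Proof.* Take $\phi=\phi_{K_n}$, where $K_n\to\infty$ so slowly that
$$Ef^2\to EW^2,\qquad\|f-f_\ell\|\to0,\qquad K_nE|a-b|\to0 .$$
A diagonal argument gives such a sequence. Since $f\overset d\to W$, the sequence $f^2$ is uniformly integrable, $Ef\to EW$ and $\operatorname{Var}f\to1$. The variables $T$, $U_\ell$ and $|a|$ are tight, so $P(f=T,\,c=a)\to1$. Write $c_i=\lambda_ia_i$ with $0\le\lambda_i\le1$, and put $b_i'=\lambda_ib_i$. Then $|c-b'|\le|a-b|$ and $\limsup\|b'\|\le1$.

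Fix $\rho\in(0,1)$ and let $u=DP_\rho f$. By (A.3), $\|u\|=O(1)$ and $|P_\rho u|=|DP_{\rho^2}f|\le C_\rho K_n$. Lemma A.2(a) with $v=u$ yields
$$\|u\|^2=\langle b',P_\rho u\rangle+o(1). \tag{A.4}$$
Hence $\limsup\|u\|\le1$.

Let $V_j$ be the variance of the part of order $j$ in the Hoeffding decomposition of $f$. Then $\|u\|^2=\sum_{j\ge1}j\rho^{2j}V_j$ and $\operatorname{Var}(P_\rho f)=\sum_{j\ge1}\rho^{2j}V_j$. Consequently
$$V_1\ge2\operatorname{Var}(P_\rho f)-\|u\|^2. \tag{A.5}$$
For fixed $K$,
$$\|f-P_\rho f\|\le2\|f-\phi_K(T)\|+\big(2K\,E|\phi_K(T)-P_\rho\phi_K(T)|\big)^{1/2}.$$
Let $n\to\infty$, then $\rho\uparrow1$, then $K\to\infty$. Lemma A.2(b) and the uniform integrability of $f^2$ give $\lim_{\rho\uparrow1}\limsup_n\|f-P_\rho f\|=0$. So (A.5) shows that $V_1\to1$.

Put $\xi_i=E(f\mid X_i)-Ef$. We have proved that $\|\xi\|\to1$ and $\|f-Ef-\sum_i\xi_i\|\to0$. By symmetry, $E\xi_i^2\le V_1/n_\ell\to0$ for $i\in J_\ell$. For fixed $\rho$, (A.3) now gives $\|u-\rho\xi\|\to0$, and thus $\|P_\rho u-\rho^2\xi\|\to0$. Inserting this in (A.4) gives $\langle b',\xi\rangle\to1$. Therefore $\|b'-\xi\|\to0$, which implies $|a-\xi|=o_P(1)$. ∎

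## Appendix B. Proof of Theorem 2.2

We use the following normal approximation bound, see Chen, Goldstein and Shao (2011, Theorem 3.1). Let $H$ be a sum of independent centered variables with total variance $\tau^2>0$, and let $\beta$ be the sum of their third absolute moments. Then for every $1$-Lipschitz function $h$,
$$|Eh(H)-Eh(\tau Z)|\le3\beta/\tau^2. \tag{B.1}$$

Let $T=(T_n-\theta_n)/s_n$, and let $\phi:\mathbb R\to[\delta,1-\delta]$ be Lipschitz, where $0<\delta<1/2$. With $f$ and $c$ as in Appendix A, we first prove
$$\limsup\{I(Ef)-EI(f)\}\le\Lambda:=\limsup E|c|. \tag{B.2}$$
For $\rho\in(0,1)$, put $F=P_\rho f$, $G=\Phi^{-1}(F)$ and $u=DF$. By (A.1),
$$-\frac{\partial}{\partial\rho}EI(P_\rho f)=\rho^{-1}\langle u,DG\rangle. \tag{B.3}$$
In Steps 1 to 4, $\rho$ is fixed and $C$ depends only on $\rho$ and $\delta$. By (A.2), $|u|^2+\sum_iE_iu_i^2\le C$ pointwise. Also $|u_i|\le1$.

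By (N), there are $\varepsilon_n\to0$ with $P(\max_i|c_i|>\varepsilon_n)\to0$. For $K>0$, put
$$b=c\,\mathbf 1\{|c|\le K,\ \max_i|c_i|\le\varepsilon_n\}.$$
Then $\sum_ib_i^4\le K^2\varepsilon_n^2$. By uniform integrability, $\kappa(K):=\limsup E|c-b|$ tends to zero as $K\to\infty$.

*Step 1: the coordinates of $u$ are small.* Let $w_i=P_\rho D_i(u_i^3)$. By Jensen's inequality,
$$|w|^2\le2P_\rho\sum_i(u_i^6+E_iu_i^6)\le C,\qquad\sum_iE|w_i|^{4/3}\le2^{4/3}\sum_iEu_i^4\le C .$$
Lemma A.2(a) with $v_i=u_i^3$ and Hölder's inequality give
$$\sum_iEu_i^4=\langle c,w\rangle+o(1)\le C\,E|c-b|+C\Big(\sum_iEb_i^4\Big)^{1/4}+o(1).$$
Letting $n\to\infty$ and then $K\to\infty$, we obtain $\sum_iEu_i^4\to0$. By the Cauchy–Schwarz inequality, $\sum_iE|u_i|^3\to0$ as well.

*Step 2: a Gaussian bound for $\tau$.* Take $H$, $\tau$ and $\beta$ from Lemma A.1 with $g=f$, and put $t=\Phi^{-1}(1-F)$. Since $0\le f\le1$, we have $f(Y)H\le(H-\tau t)_++\tau tf(Y)$. Further, $E(Z-t)_++t(1-\Phi(t))=\varphi(t)$ for every real $t$. Taking conditional expectations and using (B.1), we get, where $\tau>0$,
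$$\tau^2=E(f(Y)H\mid X)\le\tau I(F)+3\beta/\tau^2 .$$
As $I(F)\ge I(\delta)$, this implies $\tau\le I(F)+3\beta/I(\delta)^3$. We have $\tau\le1$, and $E\beta\to0$ by Step 1. Hence
$$E\big(\tau^2-I(F)^2\big)_+\to0. \tag{B.4}$$

*Step 3: passing to the leave-one-out differences.* Put $z=u/I(F)$. Since $F=E_iF+u_i$, Taylor's formula gives
$$G=\Phi^{-1}(E_iF)+u_i/I(E_iF)+r_i,\qquad|r_i|\le Cu_i^2 .$$
Thus $|D_iG-z_i|\le C(u_i^2+E_iu_i^2)$, and $\|DG-z\|\to0$ by Step 1. By (A.3), $|P_\rho DG|\le C$. Lemma A.2(a) and (A.1) therefore yield
$$\langle u,DG\rangle=\langle c,P_\rho DG\rangle+o(1)\le E\sum_i\eta_ib_i(X)z_i(Y)+C\kappa(K)+o(1).$$
By the Cauchy–Schwarz inequality, the sum on the right is at most
$$\Big(\sum_i\eta_ib_i(X)^2\Big)^{1/2}\Big(\sum_i\eta_iz_i(Y)^2\Big)^{1/2}.$$
The vector $\eta$ is independent of $X$, and it is also independent of $Y$. So
$$E\Big(\sum_i(\eta_i-\rho)b_i(X)^2\Big)^2\le\sum_iEb_i^4\to0,\qquad E\Big(\sum_i(\eta_i-\rho)z_i(Y)^2\Big)^2\le\sum_iEz_i^4\to0 .$$
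Since $|b|$ and $|z|$ are bounded, the expected product of the two square roots is $\rho E\{|b(X)||z(Y)|\}+o(1)$. With $M=P_\rho|b|$, we arrive at
$$\langle u,DG\rangle\le\rho E(M|z|)+C\kappa(K)+o(1). \tag{B.5}$$

*Step 4: bounding $E(M|z|)$.* The variable $V=M/I(F)^2$ is a bounded Lipschitz function of $(M,F)\in[0,K]\times[\delta,1-\delta]$. For any $g$, the quantity $2E(D_ig)^2$ is the mean squared change of $g$ when $X_i$ is replaced by $X_i'$. Since $\|DM\|$ and $\|DF\|$ are bounded by (A.3), it follows that $\|DV\|=O(1)$ for fixed $K$. Therefore
$$\Big|\sum_iEV(u_i^2-E_iu_i^2)\Big|=\Big|\sum_iE(u_i^2D_iV)\Big|\le\|DV\|\Big(\sum_iEu_i^4\Big)^{1/2}\to0 .$$
Combining this with (A.2) and (B.4) gives
$$\frac{1-\rho^2}{\rho^2}E(V|u|^2)=E(V\tau^2)+o(1)\le EM+o(1).$$
Now $\{E(M|z|)\}^2\le EM\cdot E(V|u|^2)$ and $EM=E|b|\le E|c|$. Insert these bounds in (B.5) and let $K\to\infty$. The result is
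$$\limsup\rho^{-1}\langle u,DG\rangle\le\Lambda\frac\rho{\sqrt{1-\rho^2}}. \tag{B.6}$$

*Step 5: integration.* On $[\delta,1-\delta]$, the function $\Phi^{-1}$ has Lipschitz constant $1/I(\delta)$, so $\|DG\|\le\|u\|/I(\delta)$. By (A.3), the expression in (B.3) is thus bounded by $1/\{I(\delta)(1-\rho)\}$. For $\rho_0<1$, Fatou's lemma and (B.6) give
$$\limsup\{I(Ef)-EI(P_{\rho_0}f)\}\le\Lambda\int_0^1\frac{\rho\,d\rho}{\sqrt{1-\rho^2}}=\Lambda .$$
The function $I$ is Lipschitz on $[\delta,1-\delta]$. By Lemma A.2(b), $\limsup|EI(P_{\rho_0}f)-EI(f)|$ tends to zero as $\rho_0\uparrow1$. This proves (B.2).

*Step 6: the limit law.* Let $\phi:\mathbb R\to[0,1]$ be smooth, with $\phi'$ of compact support. Apply (B.2) to $\delta+(1-2\delta)\phi$. By (A), (N) and the mean value theorem, $|c|\le(|\phi'(T)|+\omega_n)|a|$, where $\omega_n$ is bounded and $o_P(1)$. Uniform integrability gives $\Lambda\le E(|\phi'(W)|S)$. Letting $\delta\downarrow0$, we obtain
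$$0\le I(E\phi(W))-EI(\phi(W))\le E(|\phi'(W)|S),$$
where the first inequality is Jensen's.

Let $\chi$ be a smooth distribution function of a law on $[0,1]$, and take $\phi(w)=\chi((x-w)/\varepsilon)$. As $\varepsilon\downarrow0$, the middle term tends to $I(P(W<x))$. The integral of the right side over $x\in[x_0,x_1]$ equals
$$E\,S\big\{\chi((x_1-W)/\varepsilon)-\chi((x_0-W)/\varepsilon)\big\},$$
which tends to $E(S\,\mathbf 1\{x_0\le W<x_1\})$. Fatou's lemma gives (2.3) for all half-open intervals, and hence for all Borel sets. If $W\sim N(0,1)$, then $I(F_W)=\varphi$, and (2.3) states that $E(S\mid W)\ge1$. ∎

## References

Arvesen, J. N. (1969). Jackknifing $U$-statistics. *Ann. Math. Statist.* 40, 2076–2100.

Bakry, D. and M. Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 259–281.

Bobkov, S. G. (1996). A functional form of the isoperimetric inequality for the Gaussian measure. *J. Funct. Anal.* 135, 39–49.

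Bobkov, S. G. and F. Götze (1999). Discrete isoperimetric and Poincaré-type inequalities. *Probab. Theory Related Fields* 114, 245–277.

Chen, L. H. Y., L. Goldstein and Q.-M. Shao (2011). *Normal Approximation by Stein's Method*. Springer.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

Elfessi, A. and N. Pal (1992). A note on the common mean of two normal populations with order restricted variances. *Comm. Statist. Theory Methods* 21, 3177–3184.

Gnedenko, B. V. and A. N. Kolmogorov (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Graybill, F. A. and R. B. Deal (1959). Combining unbiased estimators. *Biometrics* 15, 543–550.

Han, B.-X. and Y.-H. Wang (2026). Fourier positivity and sharp Poincaré inequalities on graphs. arXiv:2611.09620.

Ivanisvili, P., R. van Handel and A. Volberg (2020). Rademacher type and Enflo type coincide. *Ann. of Math.* 192, 665–678.

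Juergens, J. R. (2025). Jackknife variance estimation for Hájek-dominated generalized U-statistics. arXiv:2509.12356.

Karlin, S. and Y. Rinott (1982). Applications of ANOVA type decompositions for comparisons of conditional variance statistics including jackknife estimates. *Ann. Statist.* 10, 485–501.

Krewski, D. and J. N. K. Rao (1981). Inference from stratified samples: properties of the linearization, jackknife and balanced repeated replication methods. *Ann. Statist.* 9, 1010–1019.

Ledoux, M. (1998). A short proof of the Gaussian isoperimetric inequality. In *High Dimensional Probability*, 229–232. Birkhäuser.

Li, L. and P. Wu (2026). Variance inference beyond the sandwich for asymptotically linear estimators with second-order remainders. arXiv:2603.14561.

Li, Y., A. Ertefaie and M. van der Laan (2026). The V-fold jackknife for semiparametric inference: variance estimation, confidence intervals, and simultaneous confidence bands. arXiv:2607.22493.

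Shao, J. (1993). Differentiability of statistical functionals and consistency of the jackknife. *Ann. Statist.* 21, 61–75.

Shao, J. and C. F. J. Wu (1989). A general theory for jackknife variance estimation. *Ann. Statist.* 17, 1176–1197.

Steland, A. and Y.-T. Chang (2017). Jackknife variance estimation for general two-sample statistics and applications to common mean estimators under ordered variances. arXiv:1710.01898.
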